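# Manifold Denoising at Large Noise without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal on a manifold $\mathcal M\subset\mathbb R^D$ of reach $\tau$ can be denoised by scanning $N$ landmarks when the noise level satisfies $\sigma\lesssim\tau/\sqrt{\log N}$. Faster methods for general manifolds require $\sigma\lesssim\tau/\sqrt D$. We study the range in between and prove three results.

1. For every manifold and every fixed $a\in(0,1]$, noise up to order $\tau D^{-a/2}(\log N)^{-(1-a)/2}$ can be removed at cost about $D^2N^{1/(1+a)}$ per sample, when samples are processed in batches. The error is optimal to first order.
2. For every data set and **every noise level**, the Bayes denoiser can be evaluated to inverse-polynomial accuracy at batch cost $\widetilde O(N^{1-c/\log(2+D/\log N)})$ per sample, for $D$ up to a small power of $N$.
3. On well-conditioned $d$-dimensional tori, a denoiser that handles one sample at a time, issues $A$ address bits and reads $B$ stored bits must have $A+2^{-d}B\ge\sigma^2D/6-2$. This bound is unconditional and applies to graph traversal with any choice of edges.

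## 1 Introduction

Generation and reconstruction algorithms call a denoiser many times, so the cost of one call matters. Many calls are made at large noise. A diffusion sampler passes through all noise levels, and in matched filtering the noise vector is much longer than the signal.

Wang et al. (2025) study this cost for signals on a $d$-dimensional manifold. They replace the scan over landmarks by descent on a graph, with stored *tunnels* leading out of local minima. Their theorem assumes $\sigma\sqrt D\lesssim\tau$, so that the sample lies within the reach of the manifold. The scan needs only $\sigma\sqrt{\log N}\lesssim\tau$, which does not involve $D$. This leaves a basic question:

*Is exhaustive search necessary once the sample is far from the manifold?*

For batches of samples, it is not. Our main idea is to **compute tunnels from very weak searches**. Fast matrix multiplication finds a landmark whose correlation with the sample is within a large factor of the best. That landmark may be far from the signal. However, Gaussian noise is nearly orthogonal to all chords between landmarks. We use this to combine weak answers into a point whose *total* error is small, and a table lookup then halves the distance to the signal.

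With $H=\log N$, and omitting logarithms and arbitrarily small powers, the comparison is as follows.

| Method | Noise level | Cost per sample |
|---|---|---|
| Scan | $\tau/\sqrt H$ | $DN$, or $D+N$ in batches |
| Tunneling (Wang et al.) | $\tau/\sqrt D$ | depends on the number of tunnels |
| Theorem 1, in batches | $\tau/(D^{a/2}H^{(1-a)/2})$ | $D^2N^{1/(1+a)}$ |
| Theorem 2, in batches | any | $N^{1-c/\log(2+D/H)}$ |

Theorem 3 shows that storing better tunnels cannot make traversal fast at large noise.

## 2 Relationship to the Literature

**Manifold denoising.** Local averaging methods (Hein and Maier, 2006; Yao et al., 2023) search the data for each test sample. Recent work at large noise concerns estimation and training (Fefferman et al., 2026; Do and Dao, 2026). We study evaluation. As in the theorem of Wang et al., landmarks and tangent spaces are given.

**Nearest neighbors.** At large noise, correct and incorrect landmarks may have distances from the sample in ratio $1+\epsilon$, with $\epsilon\approx\tau^2/(\sigma^2D)$. Hashing with fixed polynomial space (Andoni et al., 2017) and the batch algorithm of Alman, Chan and Williams (2016) save only a power of $\epsilon$ in the exponent. This saving vanishes in our regime. Spectral methods tolerate large noise when the data lie in a low-dimensional *subspace* (Abdullah et al., 2014; Kannan, Shin and Woodruff, 2026).

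For *random* data, an exponent independent of the correlation is known from the light bulb problem (Valiant, 2015; Karppa, Kaski and Kohonen, 2018; Alman, 2019). We obtain such an exponent for arbitrary data, with randomness only in the noise.

**Borrowed tools.** Our weak search uses the grouping and powering method of the light bulb algorithms. Chen (2018) obtained the corresponding approximation tradeoff for nonnegative vectors. Our inner loop is a weak greedy algorithm (Temlyakov, 2000) with rescaling (Petrova, 2016). Halving the scale is standard (Krauthgamer and Lee, 2004), and the lookup table is due to Indyk and Motwani (1998). The new algorithmic step is the reduction from accurate denoising on arbitrary sets to weak search.

**Lower bounds.** Andoni, Indyk and Pătraşcu (2006) proved that $(1+\epsilon)$-approximate search needs about $\epsilon^{-2}\log N$ address bits or nearly $N$ bits read. Our bound holds for Gaussian noise on a smooth manifold, and charges $\sigma^2D$ bits for *each* candidate signal. It uses a noise correlation inequality of the kind introduced by Chakrabarti and Regev (2012); see also Hadar et al. (2019).

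Several fine-grained hardness hypotheses were announced to be false in late 2026 (see Chukhin, 2026; Fischer, 2026). We use none of them, and know of no consequence of those developments that gives our upper bounds.

## 3 Problem Formulation

Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, smooth $d$-dimensional submanifold without boundary, with reach at least $\tau$. Write $P_q$ for orthogonal projection onto $T_q\mathcal M$. We observe
$$x=x_\natural+z,\qquad x_\natural\in\mathcal M,\qquad z\sim\mathcal N(0,\sigma^2I_D).$$

We are given two subsets of $\mathcal M$, together with their tangent spaces:

- the *coarse landmarks* $Q_0$, a $\tau/20000$-net;
- the *fine landmarks* $Q_1$, a $\delta$-separated $\delta$-net, where $\delta=\sigma\sqrt d$.

Distances are Euclidean. Let $N\ge\max\{|Q_0|,2^d,3\}$ and $H=\log N$. We assume $D\ge H$, since otherwise there is no gap between the two noise ranges.

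We count real arithmetic operations, including rounding, roots, exponentials and random draws. A method has **amortized cost** $T$ if it processes any $n$ samples, presented together, in $nT+P$ operations. The overhead $P$ includes all preprocessing and does not depend on $n$. It must be polynomial in $D$, $N$, the number of landmarks and $\log(2+\operatorname{diam}/\sigma)$.

The notation $\widetilde O$ hides powers of the logarithms of $D$, $N$, the number of landmarks and $2+\operatorname{diam}/\sigma$.

We seek three properties.

**[P1] Accuracy:** error of order $\sigma\sqrt d$.

**[P2] Sublinear evaluation:** cost polynomially smaller than a scan of the coarse landmarks.

**[P3] Large noise:** validity when $\|z\|\gg\tau$.

## 4 Denoising and Weak Search

The search uses only one property of the noise. For a set $Q$ of at most $N$ points,
$$|\langle z,q-q'\rangle|\le\zeta\|q-q'\|\quad\text{for all }q,q'\in Q,\qquad \zeta=\sigma\sqrt{8H}.\tag{1}$$
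A Gaussian tail bound and a union bound give (1) with probability at least $1-N^{-2}$.

**Definition.** A *$\gamma$-weak search* over a finite set $V$ takes a vector $y$ and returns $v\in\pm V$ with
$$\langle y,v\rangle\ge\gamma^{-1}\max_{v'\in V}|\langle y,v'\rangle|.$$

Weak search becomes cheaper as $\gamma$ grows. Two difficulties arise in using it.

**Challenge I: Weak answers are inaccurate.** We query the residual $y-w$ repeatedly and add a small multiple of each answer to $w$. The coefficients of $w$ have $\ell_1$ norm $O(\gamma)$, so (1) bounds the effect of the noise without reference to $\|z\|$.

**Challenge II: The data have many scales.** Each round gives only constant relative accuracy, so we must recenter. We round the new center to a landmark. Only polynomially many search sets can then occur, and the samples in a batch can share them.

## 5 Traversal with Computed Tunnels

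The operation $\mathrm{Lookup}_Q(y,h)$ returns a point of $Q$ within $3h$ of $y$, provided $\operatorname{dist}(y,Q)\le h$. Lemma 2 implements it.

**Phase I: Localization.** The inputs are $x$, a finite set $Q$, an accuracy $r$ and a factor $\gamma\ge1$.

Set $s=1/(1000\gamma)$ and $R=\operatorname{diam}Q+r$, and choose any $q\in Q$. While $R\ge r$, perform the following round.

1. Set $y=(x-q)/(2R)$, $w=0$, and
$$V=\{(q'-q)/(2R):q'\in Q,\ \|q'-q\|\le2R\}.$$
2. Run a $\gamma$-weak search over $V$ on $y-w$, obtaining $v$. If $\langle y-w,v\rangle<s$, go to step 4.
3. Replace $w$ by $\lambda(w+sv)$, where $\lambda\in[0,1]$ minimizes $\|y-\lambda(w+sv)\|$. Return to step 2.
4. Replace $q$ by $\mathrm{Lookup}_Q(q+2Rw,R/8)$ and halve $R$.

Return $q$. Abort if a lookup returns nothing, or if step 3 runs more than $s^{-2}$ times in one round.

**Phase II: Refinement.** The inputs are $x$, a landmark $q$ and a confidence parameter $\beta\in[1,H]$.

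Set $R=\tau/50$ and $b=\sigma(\sqrt d+\sqrt{2\beta})$. While $R\ge100b$, replace $q$ by
$$\mathrm{Lookup}_{Q_1}\bigl(q+P_q(x-q),R/8\bigr)$$
and halve $R$. Output $\widehat x=q+P_q(x-q)$.

## 6 Theoretical Analysis

**Main Result.**

**Theorem 1.** *Fix $a\in(0,1]$ and $\varepsilon>0$. There is $c=c(a,\varepsilon)>0$ such that the following holds whenever*
$$\sigma\le\frac{c\,\tau}{D^{a/2}H^{(1-a)/2}}.$$
*Phases I and II can be run with amortized cost*
$$\widetilde O\Bigl(\bigl(D^2N^{1/(1+a)}\bigr)^{1+\varepsilon}\Bigr).$$
*For every $x_\natural\in\mathcal M$, with probability at least $1-e^{-\beta}-1/N$,*
$$\|\widehat x-x_\natural-P_{x_\natural}z\|\le C\sqrt\eta\;\sigma\sqrt{d+\beta},\qquad\eta=\sigma\sqrt H/\tau,\tag{2}$$
*where $C$ is an absolute constant.*

**Interpretation.** The term $P_{x_\natural}z$ has mean square $\sigma^2d$. It is the error of an oracle that projects onto the true affine tangent space. Since $\eta\le c(H/D)^{a/2}$, the remainder in (2) is of lower order as $D/H$ grows.

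For example, noise of order $\tau/(DH)^{1/4}$ gives the exponent $2/3$. Taking $a$ small approaches the noise limit of the scan within any fixed power of $D$, while the exponent stays below one.

When $D$ is large, Phase I can be replaced by a batched scan of cost $(D+N)^{1+\varepsilon}$. Up to arbitrarily small powers, the better of the two costs is at most $DN^{1-a/(2+2a)}$.

**All Noise Levels.** For data $q_1,\dots,q_N\in\mathbb R^D$, the Bayes denoiser under the uniform prior is
$$f_\sigma(x)=\frac{\sum_iq_i\,e^{-\|x-q_i\|^2/2\sigma^2}}{\sum_ie^{-\|x-q_i\|^2/2\sigma^2}}.$$
This is the exact minimizer of the diffusion training loss on these data.

**Theorem 2.** *There are absolute constants $c_0,c,C>0$ with the following property. Suppose $K=2+D/\log N\le N^{c_0}$. For every data set and every $\sigma>0$, there is an algorithm of amortized cost*
$$\widetilde O\bigl(N^{1-c/\log K}\bigr)$$
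*that, for every index $I$ and input $x=q_I+z$, returns $\widehat x$ satisfying*
$$\|\widehat x-f_\sigma(x)\|\le\sigma N^{-1/5}$$
*with probability at least $1-C/N$. It also returns a sample whose law is within $C/N$ of the posterior in total variation, on average over $z$.*

No separation or geometric condition is imposed on the data. For $D=(\log N)^{O(1)}$, the cost is $N^{1-\Omega(1/\log\log N)}$ up to the hidden logarithms.

**Complexity of Denoising a Single Sample.** An *$(A,B)$-denoiser* is a two-party protocol with shared randomness. The processor knows $x$, and the memory knows $\mathcal M$. The processor sends at most $A$ bits, the memory sends at most $B$ bits, and the processor outputs $\widehat x$. Preprocessing, local computation and the number of rounds are unrestricted. Thus $A$ counts address bits and $B$ counts bits read.

**Theorem 3.** *Let $d\ge8$ and $D\ge Cd\log d$, for a sufficiently large absolute constant $C$. There is a family of compact connected $d$-manifolds in the ball of radius $2$ in $\mathbb R^D$, each with reach at least $1/18$ and intrinsic diameter at most $2\pi\sqrt d$, with the following property.*

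*For any $\sigma>0$, if an $(A,B)$-denoiser has $\mathbb E\|\widehat x-x_\natural\|\le1/10$ for every manifold in the family and every $x_\natural$ on it, then*
$$A+2^{-d}B\ge\sigma^2D/6-2.$$

**Interpretation.** A graph traversal sends one vertex name per move and reads the data stored for that vertex. Once $\sigma^2D$ is large, it must either make $\widetilde\Omega(\sigma^2D)$ moves or read $\Omega(2^d\sigma^2D)$ bits, whatever edges are stored.

More generally, suppose a denoiser fetches $T$ out of $S$ stored vectors in $\mathbb R^D$, with $W$ bits per entry. If $D\ge2^d\lceil\log_2S\rceil$ and $\sigma^2D\ge24$, then
$$T\ge\frac{\sigma^22^d}{12(W+1)}.$$
The family has $H=O(d\log d)$, so the scan succeeds at $\sigma=c/\sqrt{d\log d}$. At that noise level, such a denoiser costs at least $D2^d/\operatorname{poly}(d,W)$. It cannot meet the target $C(\mathcal M)(D+e^{cd})d$ of Wang et al. for large $D$, with $C(\mathcal M)$ polynomial in $d$, diameter and curvature.

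## 7 Conclusions

Large noise obstructs graph traversal, but it does not force exhaustive search on batches. Weak correlation search suffices for accurate denoising on every manifold.

The results have limits. The algorithms are asymptotic, with large constants and polynomially large batches, and we do not learn the landmarks. At the exact threshold $\sigma\asymp\tau/\sqrt H$, our saving in the exponent decays like $1/\log K$. Theorem 3 does not exclude a single-sample algorithm that makes many short, separately addressed reads.

## References

- Abdullah, Andoni, Kannan, Krauthgamer. Spectral approaches to nearest neighbor search. FOCS, 2014.
- Alman. An illuminating algorithm for the light bulb problem. SOSA, 2019.
- Alman, Chan, Williams. Polynomial representations of threshold functions and algorithmic applications. FOCS, 2016.
- Andoni, Indyk, Pătraşcu. On the optimality of the dimensionality reduction method. FOCS, 2006.
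- Andoni, Laarhoven, Razenshteyn, Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA, 2017.
- Boissonnat, Lieutier, Wintraecken. The reach, metric distortion, geodesic convexity and the variation of tangent spaces. J. Appl. Comput. Topol., 2019.
- Brenier. Polar factorization and monotone rearrangement of vector-valued functions. Comm. Pure Appl. Math., 1991.
- Chakrabarti, Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.
- Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325, 2018.
- Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231, 2026.
- Coppersmith. Rapid multiplication of rectangular matrices. SIAM J. Comput., 1982.
- Do, Dao. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.
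- Federer. Curvature measures. Trans. AMS, 1959.
- Fefferman, Gangopadhyay, Lassas, Marty, Narayanan. Denoising data using convex relaxations. arXiv:2605.02327, 2026.
- Fischer. The hyperclique hypothesis is false. arXiv:2611.03880, 2026.
- Hadar, Liu, Polyanskiy, Shayevitz. Communication complexity of estimating correlations. STOC, 2019.
- Hein, Maier. Manifold denoising. NeurIPS, 2006.
- Indyk, Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.
- Kannan, Shin, Woodruff. SVD provably denoises nearest neighbor data. arXiv:2604.03831, 2026.
- Karppa, Kaski, Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Trans. Algorithms, 2018.
- Krauthgamer, Lee. Navigating nets: simple algorithms for proximity search. SODA, 2004.
- Lotti, Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci., 1983.
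- Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. Appl. Comput. Harmon. Anal., 2016.
- Rauhut, Schneider, Stojanac. Low rank tensor recovery via iterative hard thresholding. arXiv:1602.05217, 2016.
- Talagrand. Transportation cost for Gaussian and other product measures. GAFA, 1996.
- Temlyakov. Weak greedy algorithms. Adv. Comput. Math., 2000.
- Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. J. ACM, 2015.
- Wang, Avagyan, Shen, Lamy, Wang, Márka, Márka, Wright. Fast, accurate manifold denoising by tunneling Riemannian optimization. ICML, 2025.
- Yao, Su, Li, Yau. Manifold fitting. 2023.

# Appendix

## A Main Claims

Theorems 1 and 2 follow from four propositions, proved in Appendices B and C. Theorem 3 is proved in Appendix D. Appendix E states the published facts we use.

**Proposition 1 (Localization).** *Suppose $\operatorname{dist}(x_\natural,Q)\le r/100$, condition (1) holds, and $r\ge10^6\gamma\zeta$. If all searches and lookups succeed, Phase I does not abort and returns $q$ with $\|q-x_\natural\|\le r$.*

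**Proposition 2 (Cost).** *Let $|Q|\le N$ and $r\ge\sigma$. Let $t\ge1$ be an integer, let $m=\binom{D+t}{t}$, and let $1\le g_0\le\min\{N,\gamma^{2t}\}$. Suppose $m$ and $\gamma$ are polynomial in $N,D$.*

*Phase I can be implemented so that, for each fixed input, its subroutines all succeed with probability at least $1-N^{-2}/2$. Its amortized cost is*
$$\widetilde O\bigl(\gamma^2(\mathsf{MM}+m+N/g_0+g_0D)\bigr),$$
*where $\mathsf{MM}$ is the amortized cost of applying a fixed $\widetilde O(N/g_0)\times m$ matrix to a vector.*

**Proposition 3 (Refinement).** *Suppose $\eta=\sigma\sqrt H/\tau$ is below a sufficiently small absolute constant. Outside an event of probability $e^{-\beta}+2N^{-2}$, Phase II satisfies (2) if it starts from a landmark within $\tau/50$ of $x_\natural$. Its cost after preprocessing is $\widetilde O(D)$.*

**Proposition 4 (Posterior sampling).** *In the setting of Theorem 2, let $r=2\cdot10^6\zeta$. Suppose (1) holds and we know a data point $q$ with $\|q-q_I\|\le r$. Let $t\ge1$ satisfy $\max\{\binom{D+t}{t},4^t\}\le N^{1/10}$. Then both outputs of Theorem 2 can be produced at amortized cost $\widetilde O(N/(1+\theta)^t)$, for an absolute constant $\theta\in(0,1)$.*

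### Proof of Theorem 1

Choose $K_0=K_0(\varepsilon)\ge3$ so that $e(1+2K\log K)\le K^{1+\varepsilon}$ for all $K\ge K_0$. Run Phase I on $Q_0$ with
$$K=\max\{D/H,K_0\},\qquad\gamma=K^{a/2},\qquad r=\tau/200.$$
For sufficiently small $c$, the noise assumption gives $r\ge10^6\gamma\zeta$ and makes $\eta$ small. Propositions 1 and 3 then give (2).

For the cost, take
$$t=\Bigl\lceil\frac{H}{(1+a)\log K}\Bigr\rceil,\qquad g_0=N^{a/(1+a)}.$$
Then $N^{1/(1+a)}\le K^t\le KN^{1/(1+a)}$, so $g_0\le\gamma^{2t}$. Also $D/t\le2K\log K$, and therefore
$$m\le\bigl(e(1+D/t)\bigr)^t\le\bigl(KN^{1/(1+a)}\bigr)^{1+\varepsilon}.$$
We have $g_0\le N/g_0=N^{1/(1+a)}$ and $\gamma^2\le K=O(D)$. Proposition 2 and Fact 1(a) bound the cost by
$$\widetilde O\Bigl(D\bigl(DN^{1/(1+a)}\bigr)^{(1+\varepsilon)^2}\Bigr).$$
Rescaling $\varepsilon$ gives the stated cost.

The failure probability is at most $e^{-\beta}+3N^{-2}$, using the bound $e^{-\beta}+\tfrac32N^{-2}$ obtained in the proof of Proposition 3. This is at most $e^{-\beta}+1/N$. ∎

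### Proof of Theorem 2

Let $t=\lfloor c_0H/\log K\rfloor$. The assumption on $K$ gives $t\ge1$, and hence $t\ge c_0H/(2\log K)$. Therefore
$$\log\binom{D+t}{t}\le\frac{c_0H}{\log K}\log\Bigl(e+\frac{2eK\log K}{c_0}\Bigr)\le Cc_0\log(1/c_0)\,H.$$
For small $c_0$, both $\binom{D+t}{t}$ and $4^t$ are at most $N^{1/10}$.

Run Phase I on the data with $\gamma=2$, $g_0=4^t$ and $r=2\cdot10^6\zeta$. By Proposition 1, it finds a point within $r$ of $q_I$ with probability at least $1-2N^{-2}$. Since $N^{1/10}\le(N/g_0)^{0.17}$, Proposition 2 and Fact 1(b) give cost $\widetilde O(N/4^t)$.

Apply Proposition 4. The lower bound on $t$ gives the claimed cost with $c=c_0\log(1+\theta)/2$. ∎

## B Phase I Analysis

### Proof of Proposition 1

We show that $\|q-x_\natural\|\le R$ is preserved. It holds initially, and it gives the conclusion when the loop ends.

Fix a round, so $R\ge r$. Write
$$y=u+e,\qquad u=\frac{x_\natural-q}{2R},\qquad e=\frac z{2R}.$$
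Then $\|u\|\le1/2$. The landmark nearest to $x_\natural$ is within $2R$ of $q$, so it gives a vector $v^*\in V$ with $\|u-v^*\|\le1/200$. Every $v\in\pm V$ has norm at most one. By (1),
$$|\langle e,v\rangle|\le\frac{\zeta}{2R}\le\frac s{1000}.\tag{3}$$

Let $F(w)=\|w\|^2-2\langle y,w\rangle$. After $k$ executions of step 3,
$$w\in ks\operatorname{conv}(\pm V),\qquad F(w)\le-ks^2,\qquad\langle y-w,w\rangle\ge0.\tag{4}$$
The first claim holds because $\lambda\in[0,1]$. For the second,
$$F(w+sv)\le F(w)-2s\langle y-w,v\rangle+s^2\le F(w)-s^2,$$
and optimizing $\lambda$ cannot increase $F$. The third is trivial if $\lambda=0$, and otherwise follows from the optimality condition for $\lambda$.

By (3) and (4), $|\langle e,w\rangle|\le ks^2/1000$. Hence
$$-ks^2\ge F(w)=\|w-u\|^2-\|u\|^2-2\langle e,w\rangle\ge-\frac14-\frac{ks^2}{500}.$$
Thus $ks^2\le1/2$. The iteration limit is not reached, and $|\langle e,w\rangle|\le1/2000$.

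When step 2 exits, the weak search guarantee gives $|\langle y-w,v^*\rangle|\le\gamma s=10^{-3}$. Put $E=\|u-w\|$. Then
$$\begin{aligned}
E^2&=\langle u-w,u-v^*\rangle+\langle y-w,v^*\rangle-\langle e,v^*\rangle-\langle y-w,w\rangle+\langle e,w\rangle\\
&\le E/200+10^{-3}+10^{-6}+0+1/2000.
\end{aligned}$$
It follows that $E\le0.005+0.04=0.045$.

The point $q+2Rw$ is therefore within $0.09R$ of $x_\natural$, and within $0.1R$ of $Q$. The lookup returns a landmark within $3R/8+0.09R<R/2$ of $x_\natural$. ∎

**Lemma 1 (Weak search).** *Let $|V|\le N$ and $0<p<1/2$. Put $J=\lceil\log_2(2/p)\rceil$ and $L=\log(4NJ/p)$. Let $g$ be a positive integer with $g=1$ or $2gL\le\gamma^{2t}$.*

*For each fixed query, a $\gamma$-weak search can be performed with probability at least $1-p$. It uses one product with a precomputed $J\lceil N/g\rceil\times m$ matrix, and $O(m+J\lceil N/g\rceil+gD)$ further operations.*

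*Proof.* Partition $V$ into at most $\lceil N/g\rceil$ groups $\Gamma$ of size at most $g$. With independent random signs $\xi_{v,j}$, define
$$S_{\Gamma,j}(y)=\sum_{v\in\Gamma}\xi_{v,j}\langle y,v\rangle^t,\qquad 1\le j\le J.$$
All these values are obtained by multiplying a fixed matrix by the vector of the $m$ monomials in $y$ of degree at most $t$. Choose the pair with largest $|S_{\Gamma,j}(y)|$, scan its group, and return the best signed vector in it. If $g=1$, this is an exact search.

Otherwise let $a_\Gamma=\max_{v\in\Gamma}|\langle y,v\rangle|$. By Hoeffding's inequality, with probability at least $1-p/2$,
$$|S_{\Gamma,j}(y)|\le\sqrt{2gL}\,a_\Gamma^t\quad\text{for all }\Gamma,j.$$
Consider a group attaining $a_*=\max_\Gamma a_\Gamma$. Flipping the sign of its largest term changes the sum by $2a_*^t$. Each of its $J$ sums therefore has magnitude at least $a_*^t$ with probability at least $1/2$. At least one does so with probability at least $1-p/2$.

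On both events, the selected group has $a_\Gamma\ge a_*/(2gL)^{1/(2t)}\ge a_*/\gamma$. ∎

**Lemma 2 (Lookup; Indyk and Motwani).** *Fix $Q$, $h$ and $p$. After preprocessing polynomial in $|Q|,D,1/p$, the operation $\mathrm{Lookup}_Q(y,h)$ succeeds for each fixed $y$ with probability at least $1-p$. It costs $D\operatorname{polylog}(|Q|/p)$.*

*Proof.* Take a normalized Gaussian map $\Psi$ into dimension $k=O(\log(|Q|/p))$. With probability at least $1-p$, it preserves the lengths of all $y-q$, $q\in Q$, within factors $1\pm1/3$.

Tile $\mathbb R^k$ with cubes of diameter $2h/3$. For each cube meeting a ball $B(\Psi q,4h/3)$, store one such $q$. By volume comparison, each ball meets at most $(3\sqrt{2\pi e})^k$ cubes.

Return the point stored for the cube containing $\Psi y$. If $\operatorname{dist}(y,Q)\le h$, such a point exists. It satisfies $\|\Psi(q-y)\|\le2h$, so $\|q-y\|\le3h$. ∎

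### Proof of Proposition 2

There are $O(\log(2+\operatorname{diam}Q/\sigma))$ rounds, each with $O(\gamma^2)$ calls. Let $p$ be $N^{-2}/2$ divided by the maximum total number of calls. Use Lemma 1 with $g=\max\{1,\lfloor g_0/(2L)\rfloor\}$.

Prepare an independent search matrix for every choice of round, center $q$ and call number. Prepare an independent lookup table for each round. Each query depends only on $x$ and on structures used earlier, so it is independent of the structure answering it. A union bound gives the success probability.

Run the samples in lockstep, and at each call bucket them by their center. Samples in a bucket use the same matrix and are multiplied together. Each matrix incurs the additive overhead in Fact 1 only once. There are polynomially many matrices, so the total overhead is polynomial and independent of the number of samples. ∎

## C Phase II Analysis

### Proof of Proposition 3

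**Number of landmarks.** Let $q',q''\in\mathcal M$ be within $\tau/20000$ of $q\in Q_0$. By Fact 2,
$$\|(I-P_q)(q''-q')\|\le\frac{\|q''-q'\|^2}{2\tau}+\frac{\|q-q'\|}{\tau}\|q''-q'\|\le\tfrac12\|q''-q'\|.$$
The fine landmarks near $q$ therefore have $\delta/2$-separated projections onto $T_q\mathcal M$. Volume comparison gives
$$M:=|Q_0\cup Q_1|\le2N(1+\tau/\delta)^d.$$
Since $d\le2H$, we have $\delta/\tau\le2\eta$. Consequently,
$$\frac{\sigma^2\bigl(d+\log(N^2M)\bigr)}{\tau^2}\le C\eta^2+\frac{\delta^2}{\tau^2}\log\Bigl(1+\frac\tau\delta\Bigr)\le C\eta.$$

**Noise bounds.** The matrix $P_q-P_{x_\natural}$ has rank at most $2d$ and norm at most $\|q-x_\natural\|/\tau$. Gaussian concentration and a union bound show that, with probability at least $1-N^{-2}$,
$$\|(P_q-P_{x_\natural})z\|\le C\sqrt\eta\,\|q-x_\natural\|\quad\text{for all }q\in Q_0\cup Q_1.$$
Also $\|P_{x_\natural}z\|\le b$ with probability at least $1-e^{-\beta}$. Use independent lookup tables with total failure probability $N^{-2}/2$. The excluded events have probability at most $e^{-\beta}+\tfrac32N^{-2}$.

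**Contraction.** Suppose $\|q-x_\natural\|\le R\le\tau/50$, and put $y=q+P_q(x-q)$. Then
$$y-x_\natural-P_{x_\natural}z=(P_q-P_{x_\natural})z-(I-P_q)(x_\natural-q),$$
so
$$\|y-x_\natural-P_{x_\natural}z\|\le C\sqrt\eta\,R+\frac{R^2}{2\tau}.\tag{5}$$

If $R\ge100b$ and $\eta$ is small, this gives $\|y-x_\natural\|\le0.03R$. Since $\delta\le b$, we have $\operatorname{dist}(y,Q_1)\le0.04R$. The lookup returns a point within $3R/8+0.03R<R/2$ of $x_\natural$.

At termination $R<100b$. Since $b/\tau\le3\eta$, inequality (5) gives (2). There are $O(\log(2+\tau/\sigma))$ steps, each costing $O(Dd)$ plus a lookup. The total is $\widetilde O(D)$, because $d\le2H$ and $\tau\le\operatorname{diam}\mathcal M$. ∎

### Proof of Proposition 4

**Removing distant points.** Let $S=\{i:\|q_i-q\|\le2r\}$. For $i\notin S$, the distance $r_i=\|q_i-q_I\|$ exceeds $r\ge4\zeta$. By (1), the posterior weight of $i$, relative to that of $I$, is
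$$\exp\Bigl(\frac{2\langle z,q_i-q_I\rangle-r_i^2}{2\sigma^2}\Bigr)\le e^{-r_i^2/4\sigma^2}.$$
Conditioning the posterior on $S$ therefore changes it by at most $N^{-2}$ in total variation. The conditional mean is within $3r$ of $q_I$, so conditioning changes the mean by at most
$$\sum_{i\notin S}4r_ie^{-r_i^2/4\sigma^2}\le\sigma N^{-2}.$$

**Bounding the weights by groups.** On $S$, the posterior is proportional to $e^{\ell_i}$, where
$$\ell_i=\frac{\langle x-q,q_i-q\rangle-\frac12\|q_i-q\|^2}{\sigma^2}.$$
Each $\ell_i$ is affine in $x$. Condition (1) gives $|\ell_i|\le\Lambda:=6r^2/\sigma^2$. Thus $\theta=H/(8\Lambda)$ is an absolute constant.

Partition $S$ into at most $\lceil N/g\rceil$ groups of size at most $g=\lfloor(1+\theta)^t\rfloor$, and put
$$U_\Gamma=\Bigl(\sum_{i\in\Gamma}(\ell_i+\Lambda)^t\Bigr)^{1/t}-\Lambda.$$
Since $0\le\ell_i+\Lambda\le2\Lambda$ and $g^{1/t}\le1+\theta$,
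$$\max_{i\in\Gamma}\ell_i\le U_\Gamma\le\max_{i\in\Gamma}\ell_i+H/4.\tag{6}$$
The inner sums are polynomials of degree at most $t$ in $x$. Prepare their coefficient matrix for each possible $q$. By Fact 1(b), all $U_\Gamma$ can be computed at amortized cost $\widetilde O(N/g)$.

**Rejection sampling.** Choose $\Gamma$ with probability proportional to $e^{U_\Gamma}$. Choose one of its $g$ slots uniformly, rejecting an empty slot. Accept index $i$ with probability $e^{\ell_i-U_\Gamma}$.

An accepted index has exactly the posterior law conditioned on $S$. By (6), the acceptance probability is
$$\frac{\sum_{i\in S}e^{\ell_i}}{g\sum_\Gamma e^{U_\Gamma}}\ge\frac1{gN^{1/4}}.$$
After forming prefix sums, each trial costs $O(D+\log N)$.

Draw $k=\lceil C'H^2N^{2/5}\rceil$ samples, allowing $\lceil gN^{1/4}\log(kN)\rceil$ trials for each. All are obtained with probability at least $1-1/N$. Since $D,g\le N^{1/10}$, this costs $\widetilde O(N^{0.85})$, which is within $\widetilde O(N/g)$.

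The samples lie in a ball of radius $2r$. By the bounded differences inequality, their average is within $Cr\sqrt{H/k}$ of its expectation with probability at least $1-1/N$. For large $C'$, this is at most $\sigma N^{-1/5}/2$. Return the average and the first sample. ∎

## D Lower Bound Analysis

Identify $\mathbb R^{2^d}$ with $(\mathbb R^2)^{\otimes d}$, and let
$$\mathcal T=\Bigl\{\bigotimes_{l=1}^d(\cos u_l,\sin u_l):u\in\mathbb R^d\Bigr\}.$$
This is an orbit of $SO(2)^d$, and its parametrization is a local isometry. It is therefore a compact connected $d$-manifold of intrinsic diameter at most $\pi\sqrt d$. It contains every standard basis vector and its negative.

Let $G$ be a $D\times2^d$ standard Gaussian matrix with columns $G_i$, and put $\Phi=G/\sqrt D$. Call $G$ *good* if $\Phi$ satisfies Fact 3. Our family consists of the manifolds $\mathcal M_G=\Phi\mathcal T$ for good $G$.

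**Lemma 3.** *Every such $\mathcal M_G$ has the geometric properties in Theorem 3, and its points have norm at least $1/2$.*

*Proof.* Take $y,y'\in\mathcal T$. By symmetry, assume $y$ is the basis vector indexed by the zero string. Its tangent space is spanned by the strings of weight one.

The squared coordinates of $y'$ form a product distribution on $\{0,1\}^d$. Let $Z$ be the weight of a string drawn from it, and put $\vartheta=\langle y,y'\rangle$. Conditioning on the position of the first one gives
$$\Pr(Z\ge2)\le\Pr(Z\ge1)^2=(1-\vartheta^2)^2.$$
The normal component $v$ of $y'-y$ at $y$ therefore satisfies
$$\|v\|^2=(1-\vartheta)^2+\Pr(Z\ge2)\le5(1-\vartheta)^2=\tfrac54\|y'-y\|^4.$$

Chords, tangent vectors, and sums of $y$ with a tangent vector at $y$ have rank at most two in every unfolding. Thus $v$ has rank at most three in every unfolding. Fact 3 shows that $\Phi$ embeds $\mathcal T$, changes norms and curve lengths by at most a factor of two, and satisfies
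$$\operatorname{dist}(\Phi y'-\Phi y,\ \Phi T_y\mathcal T)\le2\|v\|\le4\sqrt5\,\|\Phi y'-\Phi y\|^2.$$
By Fact 2, the reach is at least $1/(8\sqrt5)>1/18$. ∎

Let $\mathsf P_\rho$ be the law of two standard Gaussian vectors in $\mathbb R^D$ with cross-covariance $\rho I$. For a probability density $\varphi$ relative to Gaussian measure, write $\operatorname{Ent}\varphi=\mathbb E[\varphi\log\varphi]$.

**Lemma 4.** *For bounded probability densities $\varphi,\psi$ relative to Gaussian measure, and $|\rho|<1$,*
$$\frac12\sum_\pm\mathbb E_{\mathsf P_{\pm\rho}}[\varphi(X)\psi(Y)]\ge\exp\Bigl(-\frac{2\rho^2}{1-\rho^2}(\operatorname{Ent}\varphi+\operatorname{Ent}\psi)\Bigr).$$

*Proof.* Let $\mu,\nu$ have densities $\varphi,\psi$. By Fact 4, there are maps $\mathrm{id}+u$ and $\mathrm{id}+v$ carrying Gaussian measure to $\mu$ and $\nu$, with
$$\mathcal E:=\mathbb E\|u\|^2+\mathbb E\|v\|^2\le2(\operatorname{Ent}\varphi+\operatorname{Ent}\psi).$$
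The likelihood ratio $k=d\mathsf P_\rho/d\mathsf P_0$ satisfies
$$\log k(x,y)=\text{const}+\frac{2\rho\langle x,y\rangle-\rho^2\|x\|^2-\rho^2\|y\|^2}{2(1-\rho^2)}.$$

Take $(X,Y)\sim\mathsf P_\rho$, and let $\pi$ be the law of $(X+u(X),Y+v(Y))$. The same pair of maps carries $\mathsf P_0$ to $\mu\otimes\nu$. By data processing,
$$\mathrm{KL}(\pi\|\mu\otimes\nu)\le\mathrm{KL}(\mathsf P_\rho\|\mathsf P_0)=\mathbb E\log k(X,Y).$$
Since $\mathbb E_{\mathsf P_\rho}[\varphi\psi]=\mathbb E_{\mu\otimes\nu}k$, the Gibbs variational inequality gives
$$\begin{aligned}
\log\mathbb E_{\mathsf P_\rho}[\varphi\psi]
&\ge\mathbb E\bigl[\log k(X+u(X),Y+v(Y))-\log k(X,Y)\bigr]\\
&=\frac{2\rho\,\mathbb E\langle u(X),v(Y)\rangle-\rho^2\mathcal E}{2(1-\rho^2)}.
\end{aligned}$$
The terms linear in $u$ or $v$ vanish because $\mathbb E[Y\mid X]=\rho X$ and $\mathbb E[X\mid Y]=\rho Y$.

Expanding in Hermite polynomials and applying Cauchy–Schwarz gives
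$$\bigl|\mathbb E\langle u(X),v(Y)\rangle-\langle\mathbb Eu,\mathbb Ev\rangle\bigr|\le|\rho|\,\mathcal E/2.$$
Hence
$$\log\mathbb E_{\mathsf P_\rho}[\varphi\psi]\ge\frac{\rho\langle\mathbb Eu,\mathbb Ev\rangle-\rho^2\mathcal E}{1-\rho^2}.$$
Apply this to $\rho$ and $-\rho$, exponentiate, and use $\cosh\ge1$. ∎

Let $\mathbb P_i$ denote the experiment $x=\pm G_i/\sqrt D+z$, with a uniform sign. Let $\mathbb P_0$ give $x$ the same marginal law, independently of $G$.

**Lemma 5.** *Consider a protocol in which the holder of $x$ sends at most $A$ bits and the holder of $G$ at most $B$ bits. Its transcript $\Pi$ satisfies*
$$2^{-d}\sum_{i=1}^{2^d}\mathrm{TV}(\mathbb P_0^\Pi,\mathbb P_i^\Pi)\le\frac{2\log2}{\sigma^2D}\,(A+2^{-d}B).$$

*Proof.* Fix the shared randomness, and rescale $x$ to be standard Gaussian. Under $\mathbb P_i$, its correlation with $G_i$ is $\pm\rho$, where $\rho^2/(1-\rho^2)=1/(\sigma^2D)$.

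The inputs producing a transcript $\pi$ form a rectangle $\mathcal X_\pi\times\mathcal Y_\pi$. Let $\alpha_\pi,\alpha'_\pi$ be the Gaussian measures of its sides, so that $\mathbb P_0(\pi)=\alpha_\pi\alpha'_\pi$. We may ignore rectangles of measure zero.

Put $\varphi_\pi=\mathbf 1_{\mathcal X_\pi}/\alpha_\pi$. Let $\psi_{\pi,i}$ be the density of $G_i$, relative to Gaussian measure, conditional on $G\in\mathcal Y_\pi$. Relative entropy with respect to a product measure is superadditive, so
$$\operatorname{Ent}\varphi_\pi=\log(1/\alpha_\pi),\qquad\sum_i\operatorname{Ent}\psi_{\pi,i}\le\log(1/\alpha'_\pi).$$

Under $\mathbb P_i$, the sample depends on $G$ only through $G_i$. Lemma 4 and $e^{-s}\ge1-s$ give
$$\frac{\mathbb P_i(\pi)}{\mathbb P_0(\pi)}=\frac12\sum_\pm\mathbb E_{\mathsf P_{\pm\rho}}[\varphi_\pi\psi_{\pi,i}]\ge1-\frac2{\sigma^2D}(\operatorname{Ent}\varphi_\pi+\operatorname{Ent}\psi_{\pi,i}).$$
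Sum $(\mathbb P_0(\pi)-\mathbb P_i(\pi))_+$ over $\pi$ and average over $i$. The result is at most
$$\frac2{\sigma^2D}\,\mathbb E_0\bigl[\log(1/\alpha_\Pi)+2^{-d}\log(1/\alpha'_\Pi)\bigr].$$

The expectation $\mathbb E_0\log(1/\alpha_\Pi)$ is the conditional entropy of $\Pi$ given $G$. It is at most $A\log2$, since at most $2^A$ transcripts are possible for fixed $G$. Similarly, $\mathbb E_0\log(1/\alpha'_\Pi)\le B\log2$. Average over the shared randomness. ∎

### Proof of Theorem 3

Run the denoiser for $\mathcal M_G$. If $G$ is not good, let the memory behave as it would for a fixed good matrix.

Draw independent shared standard Gaussian vectors $w,w'$, and define
$$\chi(v)=\operatorname{sign}(\langle w,v\rangle\langle w',v\rangle).$$
Extend the protocol: the processor sends $\chi(\widehat x)$, and the memory sends every $\chi(G_i)$. If $\widehat x=0$, use a fixed unit vector in its place when computing $\chi$ and angles. The bit counts become $A+1$ and $B+2^d$.

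The event $E_i=\{\chi(\widehat x)\ne\chi(G_i)\}$ is determined by the transcript. Let $\phi_i\in[0,\pi/2]$ be the angle between the lines through $\widehat x$ and $G_i$. Given these vectors, $E_i$ has probability $2(\phi_i/\pi)(1-\phi_i/\pi)$. This lies between $\frac12\sin^2\phi_i$ and $\sin\phi_i$.

**Under $\mathbb P_i$.** For good $G$,
$$\sin\phi_i\le\frac{\|\widehat x-x_\natural\|}{\|x_\natural\|}\le2\|\widehat x-x_\natural\|.$$
The accuracy assumption and Fact 3 give $\mathbb P_i(E_i)\le0.2+0.01$.

**Under $\mathbb P_0$.** Put $\Sigma=2^{-d}\sum_iG_iG_i^\top/\|G_i\|^2$. For every possible output,
$$2^{-d}\sum_i\cos^2\phi_i\le\|\Sigma\|_F.$$
Moreover, $\mathbb E\|\Sigma\|_F^2\le2^{-d}+1/D\le1/128$. Therefore $2^{-d}\sum_i\mathbb P_0(E_i)\ge0.45$.

Lemma 5 now gives
$$0.24\le\frac{2\log2}{\sigma^2D}\,(A+2^{-d}B+2).$$
Since $0.24/(2\log2)>1/6$, the theorem follows. ∎

## E Supporting Results

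**Fact 1 (Rectangular multiplication).**

(a) For every $\varepsilon>0$ there is an integer $k$ such that a $u\times u$ matrix and a $u\times u^k$ matrix can be multiplied in $O(u^{k+1+\varepsilon})$ operations (Lotti and Romani, 1983). Thus a fixed matrix with both sides at most $u$ can be applied to $n$ vectors in $O(nu^{1+\varepsilon})+u^{O(1)}$ operations.

(b) For $m\le u^{0.17}$, a $u\times m$ matrix and an $m\times u$ matrix can be multiplied in $u^2\operatorname{polylog}u$ operations (Coppersmith, 1982). Thus a fixed $u\times m$ matrix can be applied to $n$ vectors in $(nu+u^2)\operatorname{polylog}u$ operations.

**Fact 2 (Reach).** A compact smooth submanifold without boundary has reach at least $\tau$ if and only if
$$\|(I-P_q)(q'-q)\|\le\frac{\|q'-q\|^2}{2\tau}$$
for all its points $q,q'$ (Federer, 1959, Theorem 4.18). Applied to a farthest pair, this gives $2\tau\le\operatorname{diam}\mathcal M$. Such a manifold also satisfies $\|P_q-P_{q'}\|\le\|q-q'\|/\tau$ (Boissonnat, Lieutier and Wintraecken, 2019).

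**Fact 3 (Restricted isometry).** Let $d\ge2$ and $D\ge Cd\log d$, and let $\Phi$ be a $D\times2^d$ matrix with independent $\mathcal N(0,1/D)$ entries. With probability at least $0.99$,
$$\tfrac12\|v\|\le\|\Phi v\|\le2\|v\|$$
for all $v\in(\mathbb R^2)^{\otimes d}$ whose unfoldings $\{1,\dots,l\}\mid\{l+1,\dots,d\}$ all have rank at most three. This is the tensor-train case of the theorem of Rauhut, Schneider and Stojanac (2016).

**Fact 4 (Gaussian transport).** Let $\varphi$ be a bounded probability density relative to standard Gaussian measure. There is a map $\mathrm{id}+u$ carrying Gaussian measure to the measure with density $\varphi$, such that $\mathbb E\|u\|^2\le2\operatorname{Ent}\varphi$ (Brenier, 1991; Talagrand, 1996).
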